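# Beyond Exponential Sample Size: Learning the Sinkhorn Outlier Energy of Log-Concave Data via Matched Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary outlier generators keep the candidates that the data support most weakly. In high dimension this support can be exponentially small, and existing guarantees then require exponentially many samples. We show that this cost can be avoided. Consider the Sinkhorn Outlier Energy in $\mathbb R^m$ with quadratic cost and temperature $\varepsilon\le1$, evaluated at data points perturbed by Gaussian noise of the same variance $\varepsilon$. For 1-strongly log-concave data with bounded location, the minimax sample complexity at small fixed accuracy is $m^{\Theta(\log m/\varepsilon)}$, for large $m$ and $\varepsilon\ge m^{-1/100}$. At fixed temperature, polynomial regression learns the energy of such data, up to an additive constant, in quasi-polynomial time. Quasi-polynomially many samples also suffice for mixtures of log-concave classes with bounded location and covariance. Two departures from the usual procedure are necessary. A discrete reference measure needs exponentially many atoms, and a fixed gap between proposal variance and temperature forces every estimator to use exponentially many samples.

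## 1 Introduction

Synthetic outliers are useful when they fall just outside the region occupied by the data. A generator must therefore evaluate a property of the population at places where it has no observations. Sun and Liu [1] formalize this step in Sinkhorn Boundary Outlier Generation (SBOG). Their method perturbs data points with Gaussian noise and selects proposals by a smooth support score, the Sinkhorn Outlier Energy (SOE). They argue that this score is easier to estimate than a nearest-neighbor radius, whose sample cost grows exponentially with dimension.

However, their bound [1, Theorem 3.4] scales as $\underline K^{-2}$, where $\underline K$ is the smallest kernel support of a candidate. For standard Gaussian data and temperature at most one, this is at least $2^m$. It leaves open whether a smooth outlier boundary can be learned at all from a subexponential sample.

We answer this question for log-concave data. The idea is to study the energy across temperatures. If two energies differ mainly at high frequencies, their difference grows rapidly as the temperature falls. Bounded curvature limits that growth. Quasi-polynomially many low-frequency coefficients therefore determine the energy, even where the kernel support is exponentially smaller than $1/n$.

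All results use quadratic cost, temperature $\varepsilon\le1$, and the normalized classes of Section 2.2. Our contributions are:

- **A minimax rate.** When the proposal variance equals $\varepsilon$, the sample complexity for strongly log-concave data is $m^{\Theta(\log m/\varepsilon)}$, at small fixed accuracy, for large $m$ and $\varepsilon\ge m^{-1/100}$. At fixed $\varepsilon$, quasi-polynomial upper bounds extend to log-concave mixtures and to laws whose Gibbs kernels have bounded covariance.
- **An algorithm.** For strongly log-concave data and matched proposals, the energy is close to a polynomial of degree $O(\log^3m)$ at fixed temperature and accuracy. Least squares learns it up to an additive constant.
- **A calibration rule.** With proposal variance $s\in[0,1]$ and $|s-\varepsilon|\gg m^{-1/2}$, every estimator needs $\exp(\Omega(m(s-\varepsilon)^2))$ samples. Even at $s=\varepsilon$, the empirical reference measure needs $e^{\Omega(m)}$ samples.

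## 2 Preliminaries

Throughout, $m\ge3$, $\varepsilon,\delta\in(0,1]$, and $\ell=\log(m/(\varepsilon\delta))$. The letters $c,C,m_0$ denote absolute constants, and $\gamma$ is the standard Gaussian measure. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|$ for $L^2$ norms.

### 2.1 Sinkhorn Outlier Energy

**Definition 2.1** (SOE [1]). For a probability measure $\nu$ on $\mathbb R^m$, let
$$K^\nu_\varepsilon(y)=\int e^{-|y-x|^2/(2\varepsilon)}\,\nu(dx),\qquad E^\nu_\varepsilon(y)=-\varepsilon\log K^\nu_\varepsilon(y).$$
The Gibbs kernel $Q^\nu_{\varepsilon,y}$ is the probability measure proportional to $e^{-|y-x|^2/(2\varepsilon)}\nu(dx)$.

Write $p^\nu_s$ for $\nu*N(0,sI)$ and for its density. Thus $K^\nu_\varepsilon=(2\pi\varepsilon)^{m/2}p^\nu_\varepsilon$.

### 2.2 Estimation for Outlier Generation

A proposal is a draw from $\nu$ plus Gaussian noise of variance $s$, so it has law $p^\nu_s$. We call proposals *matched* if $s=\varepsilon$.

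**Definition 2.2** (Accuracy). A function $\widehat E$ is *$\delta$-accurate at variance $s$* if
$$\Pr_{V\sim p^\nu_s}\big(|\widehat E(V)-E^\nu_\varepsilon(V)|>\varepsilon\delta\big)\le\delta.$$
Let $n^\star(\mathcal C;\varepsilon,s,\delta)$ be the least number of i.i.d. samples from which some estimator returns such a function with probability at least $9/10$, for every $\nu\in\mathcal C$.

Accuracy means that the kernel support is known within a factor $e^{\pm\delta}$ at most proposals.

A law is *$\kappa$-log-concave* if its density is $e^{-\kappa|x|^2/2-U(x)}$ with $U$ convex and possibly infinite. We consider three classes:

- $\mathcal S$: the 1-log-concave laws.
- $\mathcal L$: the log-concave laws with covariance at most $I$.
- $\mathcal G$: the laws with $\operatorname{Cov}(Q^\nu_{t,y})\preceq I$ for all $y$ and all $t\ge\varepsilon/4$.

In each class we also require $\int|x|^4d\nu\le m^4$, which bounds the location. The Brascamp–Lieb inequality gives $\mathcal S\subset\mathcal L\cap\mathcal G$. The class $\mathcal S$ allows Gaussians conditioned on convex sets of arbitrary complexity. The class $\mathcal G$ also contains non-log-concave laws, including every product measure on $[-1,1]^m$.

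## 3 Learning the Sinkhorn Boundary

### 3.1 Sample Complexity under Matched Proposals

**Theorem 3.1** (Minimax sample complexity). *For all $\varepsilon,\delta\in(0,1]$,*
$$n^\star(\mathcal S;\varepsilon,\varepsilon,\delta)\le m^{C\ell/\varepsilon}.$$
*If $m\ge m_0$, $\varepsilon\ge m^{-1/100}$ and $\delta\le1/400$, then*
$$n^\star(\mathcal S;\varepsilon,\varepsilon,\delta)\ge m^{c\log m/\varepsilon}.$$

In this range $\log n^\star$ has order $\log^2m/\varepsilon$ whenever $1/\delta$ is at most polynomial in $m$. The upper bound comes from replacing the empirical reference measure by a learned one. The same estimator handles several classes and misspecification.

**Theorem 3.2** (Learning the reference measure). *Let $(\mathcal C,k)$ be one of*
$$(\mathcal S,\ C\ell/\varepsilon),\qquad(\mathcal L,\ C\ell^3/\varepsilon),\qquad(\mathcal G,\ C^{1/\varepsilon}\ell).$$
*Let $\mathcal C_J$ consist of the mixtures of $J$ members of $\mathcal C$. From $n\ge Jm^k$ samples of any law $\nu$, an estimator returns $\widehat\nu\in\mathcal C_J$ such that, with probability at least $9/10$,*
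$$d_{\rm TV}(p^{\widehat\nu}_\varepsilon,p^\nu_\varepsilon)\le3\inf_{\tilde\nu\in\mathcal C_J}d_{\rm TV}(p^{\tilde\nu}_\varepsilon,p^\nu_\varepsilon)+\delta^2/3.$$
*If $\nu\in\mathcal C_J$, then on this event $E^{\widehat\nu}_\varepsilon$ is $\delta$-accurate at variance $\varepsilon$.*

The proof is in Appendix C, and the lower bound of Theorem 3.1 is proved in Appendix E.

We next apply the estimate to generation. One SBOG round draws an anchor and $M$ proposals around it. It returns the proposal of largest estimated energy among those that pass a semantic test and reach a threshold $\tau_E$. Rounds repeat until one succeeds.

**Corollary 3.3** (Population guarantee for the sampler). *Let $\widehat E$ be $\delta$-accurate at variance $\varepsilon$, and use matched proposals. Suppose anchors are drawn independently from a law with density at most $1/\alpha$ relative to $\nu$, and each round succeeds with probability at least $p_0$. Then, with probability at least $1-M\delta/(\alpha p_0)$, the output has population energy at least $\tau_E-\varepsilon\delta$. On the same event, this energy is within $2\varepsilon\delta$ of the largest among the semantically feasible proposals of that round.*

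*Proof.* In one round, some proposal has energy error above $\varepsilon\delta$ with probability at most $M\delta/\alpha$. Conditioning on success multiplies this bound by at most $1/p_0$. Otherwise both conclusions hold. ∎

### 3.2 Polynomial Energies

The estimator in Theorem 3.2 searches a large net. For strongly log-concave data, least squares suffices at a somewhat higher sample cost.

> **Algorithm 1: Polynomial SOE**
>
> **Require:** samples $X_1,\dots,X_n$, temperature $\varepsilon$, degree $k$.
> 1. Draw independent $G_i\sim\gamma$ and set $V_i=X_i+\sqrt\varepsilon\,G_i$.
> 2. Return a polynomial $\widehat E$ of degree at most $k$ minimizing $\sum_i|\nabla\widehat E(V_i)-(V_i-X_i)|^2$.

**Theorem 3.4** (Quasi-polynomial time). *Let $\nu\in\mathcal S$ and $k=\lceil C\ell^3/\varepsilon\rceil$. With $m^{O(k)}$ samples and arithmetic operations, Algorithm 1 returns, with probability at least $9/10$, a polynomial that is $\delta$-accurate at variance $\varepsilon$ after adding a constant.*

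The missing constant affects neither rankings nor thresholds set by a quantile of the proposal energies. The proof is in Appendix D.

### 3.3 Calibration of the Temperature and Reference Measure

**Proposition 3.5** (Two exponential obstructions). *Let $m\ge m_0$ and $\delta\le1/4$.*

*(a) If $s\in[0,1]$ and $m(s-\varepsilon)^2\ge C$, then $n^\star(\mathcal S;\varepsilon,s,\delta)\ge e^{cm(s-\varepsilon)^2}$.*

*(b) Let $\nu=\gamma$. If a probability measure $\widehat\nu$ is supported on $N$ points and $E^{\widehat\nu}_\varepsilon$ is $\delta$-accurate at variance $\varepsilon$, then $N\ge e^{cm}$.*

Part (a) ties together two parameters that SBOG tunes separately. It includes $s=0$, so at fixed temperature even the energies of unperturbed data points are exponentially hard to estimate. Part (b) applies to every reweighting or relocation of the training points. Both are proved in Appendix E.

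## 4 Conclusion

For log-concave data at fixed temperature, a smooth outlier boundary can be learned from quasi-polynomially many samples. This requires matched proposals and a reference measure that extends beyond the training points.

The results are asymptotic, and we report no experiments. They use quadratic cost and do not project proposals onto a sphere. The running-time guarantee covers only $\mathcal S$. For $\mathcal L$ at fixed temperature and accuracy, we place $\log n^\star$ only between orders $\log^2m$ and $\log^4m$. As in [1], the target is the population energy, which need not agree with a boundary defined by a downstream task.

## References

[1] H. Sun and A. L. Liu. Beyond empirical support: Structured outlier generation via Sinkhorn optimal transport. arXiv:2609.31470, 2026.

[2] L. Tao, X. Du, X. Zhu, and Y. Li. Non-parametric outlier synthesis. ICLR, 2023.

[3] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

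[4] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.

[5] G. Biroli and M. Mézard. Kernel density estimators in large dimensions. Preprint, 2024.

[6] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[7] N. Goyal and L. Rademacher. Learning convex bodies is hard. COLT, 2009.

[8] V. Kontonis, C. Tzamos, and M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS, 2019.

[9] K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. COLT, 2025.

[10] S. Chen, V. Kontonis, and K. Shah. Learning general Gaussian mixtures with efficient score matching. COLT, 2025.

[11] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Comput.*, 2011.

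[12] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[13] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. FOCS, 2022.

[14] Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[15] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer, 1997.

[16] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.

[17] B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. *Bull. Amer. Math. Soc.*, 2025.

[18] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

[19] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

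[20] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[21] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## A Related works

**Outlier synthesis.** Gaussian perturbation followed by a low-support test appears in [2], and [1] replaces the neighbor-based test by SOE. Gao et al. [3] learn acceptance regions for arbitrary distributions. Their benchmark is the volume of the best ball, which is a different target from the values of a support function.

**Smoothed and log-concave densities.** For sub-Gaussian data at fixed noise level, the smoothed empirical measure has total variation error $e^{O(m)}/\sqrt n$ [4]. The exponential cost of kernel estimators is well understood [5], and Proposition 3.5(b) is an elementary instance of it. Unsmoothed log-concave estimation suffers from the curse of dimensionality [6], and learning convex bodies requires $2^{\Omega(\sqrt m)}$ samples [7]. A Gaussian restricted to a convex set of constant measure can be learned from $m^{O(\sqrt m)}$ samples [8].

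The closest positive results learn Gaussian mixtures by piecewise polynomial score matching [9, 10]. They require few components, or a mixing measure supported on a few small balls. Our mixing measures spread over radius $\sqrt m$ and have no parametric description. We know of no earlier quasi-polynomial bound for the smoothed laws of $\mathcal S$, $\mathcal L$ or $\mathcal G$.

**Sources of the techniques.** Algorithm 1 is denoising score matching [11]. We use stochastic localization [12], covariance bounds on tilted measures as in [13], and the Kim–Milman transport [14]. Lemma C.1 adapts the ideas of determining modes and invariant cones from dissipative dynamics [15]. The differential inequality in Lemma D.1 is a strongly log-concave version of the Rayleigh quotient monotonicity of [16], which we combine with vanishing moments. Bounding derivatives through Appell polynomials and iterated Poincaré inequalities is also an existing device, which we recall from work on cumulants of log-concave measures. We include its short proof.

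## B Tilted Reference Measures

We use the following standard facts [21]. A $\kappa$-log-concave law has Poincaré constant at most $1/\kappa$, hence covariance at most $I/\kappa$, and its Lipschitz functions are sub-Gaussian. If $\nu$ is 1-log-concave, then $p^\nu_t$ is $1/(1+t)$-log-concave.

For $r>0$, let
$$\nu_{r,\theta}(dx)\propto e^{\langle\theta,x\rangle-r|x|^2/2}\,\nu(dx).$$
This is the Gibbs kernel $Q^\nu_{1/r,\theta/r}$. Denote its mean by $a(r,\theta)$ and its covariance by $A(r,\theta)=\nabla_\theta a(r,\theta)$.

Let $X\sim\nu$ and $\theta_r=rX+B_r$, where $B$ is an independent Brownian motion. Given the path up to time $r$, the law of $X$ is $\nu_{r,\theta_r}$. Moreover $d\theta_r=a\,dr+d\bar B_r$ for a Brownian motion $\bar B$ [17].

For a function $f$, put $h(r,\theta)=\int f\,d\nu_{r,\theta}$. This is a ratio of two solutions of the backward heat equation, so
$$\partial_rh+\tfrac12\Delta h+\langle a,\nabla h\rangle=0.\tag{1}$$

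## C Upper Bounds on Sample Complexity

**Gaussian coordinates.** Set $\tau_1=2/\sqrt\varepsilon$. Call $\nu$ *regular*, with parameters $\beta,R\ge1$ and $\tau_0>0$, if
$$\mathbb E|X|^4\le R^4,\qquad A(\tau^2,\theta)\preceq\frac{\beta}{\tau^2+\tau_0^2}\,I\quad\text{for all }\theta\text{ and }0<\tau\le\tau_1.$$
Define
$$b(\tau)=\frac{\beta\tau}{\tau^2+\tau_0^2},\qquad\bar b=\frac\beta{2\tau_0},\qquad H=\exp\int_0^{\tau_1}b=\Big(1+\frac{\tau_1^2}{\tau_0^2}\Big)^{\beta/2}.$$
Then $b\le\bar b$, $\tau b\le\beta$ and $\tau b'\le b$.

Let $Y_\tau=\tau X+G$ with $G\sim\gamma$ independent, and put
$$v_\tau(y)=a(\tau^2,\tau y)=\mathbb E[X\mid Y_\tau=y].$$
We have $0\preceq\nabla v_\tau=\tau A\preceq b(\tau)I$, and $v$ extends continuously to $v_0=\mathbb EX$.

Let $T_\tau$ solve $\partial_\tau T_\tau=v_\tau\circ T_\tau$ with $T_0=\mathrm{id}$. The laws of $Y_\tau$ solve the continuity equation for this Lipschitz field, so $T_\tau(G)$ has the law of $Y_\tau$. Also,
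$$\|\nabla T_\tau\|_{\rm op}\le\exp\int_0^\tau\|\nabla v_t\circ T_t\|_{\rm op}\,dt\le H.\tag{2}$$

Let $\Pi_k$ be the orthogonal projection in $L^2(\gamma;\mathbb R^m)$ onto polynomials of degree at most $k$. We describe $\nu$ by the curve
$$D_\nu(\tau)=\Pi_k(v_\tau\circ T_\tau),\qquad0\le\tau\le\tau_1.$$

**Lemma C.1** (Low modes determine the smoothed law). *Let $\nu,\tilde\nu$ be regular with the same parameters. Let $\eta\in(0,1]$ and $L\ge1$, and suppose*
$$\gamma\big(\|\nabla T_\tau\|_{\rm op}>L\big)\le\frac{\eta^2}{m\bar b^2H^2}\quad\text{for all }\tau\le\tau_1.\tag{3}$$
*Put $\lambda=9\beta+2\log_2(4\beta R/\eta)$ and take $k\ge\lambda L^2$. If $\sup_\tau\|D_\nu(\tau)-D_{\tilde\nu}(\tau)\|\le\eta$, then*
$$d_{\rm TV}(p^\nu_\varepsilon,p^{\tilde\nu}_\varepsilon)\le6\beta H^3\eta/\sqrt\varepsilon.$$

*Proof.* Tildes mark the objects attached to $\tilde\nu$. Let $g_\tau=v_\tau-\tilde v_\tau$ and $u(\tau)=\|g_\tau(Y_\tau)\|$. Comparing $\tilde v_\tau(\tau X+G)$ with $\tilde v_\tau(\tau\tilde X+G)$ gives
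$$u\le2R+2R\tau b\le4\beta R.\tag{4}$$

*Growth.* Apply (1) to the coordinate functions for both measures. Along $\theta_r$, Itô's formula gives
$$d(a-\tilde a)=(A-\tilde A)\,d\bar B-\tilde A(a-\tilde a)\,dr.$$
The matrices are bounded, so we may take expectations in Itô's formula for $|a-\tilde a|^2$. With $r=\tau^2$ and $\nabla g_\tau=\tau(A-\tilde A)$, this yields
$$\tau(u^2)'\ge2\,\mathbb E|\nabla g_\tau(Y_\tau)|^2-4\beta u^2.\tag{5}$$

*Low modes.* Let $W$ solve $W'=u+bW$ with $W(0)=0$. Since
$$\partial_\tau(T_\tau-\tilde T_\tau)=g_\tau\circ T_\tau+\tilde v_\tau\circ T_\tau-\tilde v_\tau\circ\tilde T_\tau,$$
Grönwall's inequality gives $\|T_\tau-\tilde T_\tau\|\le W(\tau)$. The function $F=g_\tau\circ T_\tau$ has $L^2(\gamma)$ norm $u$, and
$$\Pi_kF=D_\nu-D_{\tilde\nu}+\Pi_k(\tilde v_\tau\circ\tilde T_\tau-\tilde v_\tau\circ T_\tau).$$
Hence $\|\Pi_kF\|\le\eta+bW$.

*High modes.* The Hermite expansion gives $\|F-\Pi_kF\|^2\le k^{-1}\|\nabla F\|^2$. Use the chain rule, (2), (3), and $|\nabla g_\tau|^2\le m\bar b^2$ to obtain
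$$\|F-\Pi_kF\|^2\le\lambda^{-1}\mathbb E|\nabla g_\tau(Y_\tau)|^2+\eta^2.$$
Put $z=2\eta+bW$. Combining the two mode estimates with (5),
$$\tau(u^2)'\ge2\lambda(u^2-z^2)-4\beta u^2.$$

*An invariant cone.* Wherever $u\ge2z$, this gives $\tau u'/u\ge\lambda/2$. Wherever $u=2z$,
$$\tau z'=\tau b'W+\tau b(u+bW)\le z+3\beta z\le4\beta z.$$
Since $\lambda/2>4\beta$, the ratio $u/z$ is strictly increasing whenever it equals $2$. Thus the inequality $u\ge2z$ persists once it holds.

If it held at some $\tau\in(0,\tau_1/2]$, we would get $u(\tau_1)\ge4\eta\,2^{\lambda/2}>4\beta R$, contradicting (4). Therefore $u<4\eta+2bW$ on $(0,\tau_1/2]$. On this interval $W'\le4\eta+3bW$, so $W\le4\eta\tau H^3$ and $u\le12\beta H^3\eta$.

*Total variation.* The variable $\varepsilon\theta_{1/\varepsilon}$ has law $p^\nu_\varepsilon$. Girsanov's theorem and data processing (see also [18]) give
$$\mathrm{KL}(p^\nu_\varepsilon\,\|\,p^{\tilde\nu}_\varepsilon)\le\frac12\int_0^{1/\varepsilon}u(\sqrt r)^2\,dr\le\frac{(12\beta H^3\eta)^2}{2\varepsilon}.$$
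Pinsker's inequality finishes the proof. ∎

**Counting the curves.** The curve $D_\nu$ lies in a ball of radius $R$ and dimension at most $m(m+1)^k$. Differentiating the tilt gives
$$\partial_\tau v_\tau(Y_\tau)=\mathbb E\big[(X-v_\tau(Y_\tau))\langle G,X\rangle\mid Y_\tau\big],$$
where the derivative is taken at a fixed argument. By Hölder's inequality its $L^2$ norm is at most $3R^2$. Thus $D_\nu$ is Lipschitz with constant $3R^2+\bar bR$.

Sample the curve on a grid of spacing $\eta/(4(3R^2+\bar bR))$, and round each value to an $\eta/4$-net of the ball. Curves with the same rounded values are uniformly $\eta$-close. Given $\zeta\in(0,1]$, take $\eta=\zeta\sqrt\varepsilon/(6\beta H^3)$. By Lemma C.1, the smoothed laws of any regular family satisfying (3) have a $\zeta$-net in total variation of log-cardinality at most
$$\Big(1+\frac{4\tau_1(3R^2+\bar bR)}\eta\Big)\,m(m+1)^k\log\Big(1+\frac{8R}\eta\Big).\tag{6}$$

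**Proof of Theorem 3.2.** Let $\zeta=c\delta^2$ with $c$ small. For each class, we first construct a $C\zeta$-net of log-cardinality $m^{O(k)}$.

*The class $\mathcal S$.* Take $\beta=\tau_0=1$, $R=m$ and $L=H=\sqrt{1+4/\varepsilon}$. Condition (3) follows from (2), and $\lambda L^2\le C\ell/\varepsilon$. Now apply (6).

*The class $\mathcal G$.* Take $\beta=8/\varepsilon$, $\tau_0=\tau_1$, $R=m$ and $L=H=2^{4/\varepsilon}$. Then $\lambda L^2\le C^{1/\varepsilon}\ell$, and (6) applies again.

*Bounded isotropic log-concave laws.* Suppose $|X|\le R:=3\sqrt{m/\zeta}$. Then $A(\tau^2,\theta)\preceq\min(\tau^{-2},R^2)I$, so we may take $\beta=2$ and $\tau_0=1/R$. The quantities $R,\bar b,H,1/\eta$ are all at most $e^{C\ell}$.

We use the covariance estimate for stochastic localization in [17]. There is an absolute $C_0\ge1$ such that, for isotropic log-concave $\nu$,
$$\Pr\big(\|A(r,\theta_r)\|_{\rm op}\ge2\big)\le e^{-1/(C_0r)}\quad\text{whenever }0<r\le\frac1{C_0\log^2m}.$$

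Set $\tau_*^{-2}=C_0C_1\ell^2$ for a large constant $C_1$, and split the integral in (2) into three parts.

- Times below $\tau_*$ with covariance norm less than $2$ contribute at most $1$.
- The other times below $\tau_*$ have expected contribution at most $R^2e^{-C_1\ell^2}$.
- Later times contribute at most $\log(\tau_1/\tau_*)$.

Markov's inequality now proves (3) with $L=e^2\tau_1/\tau_*$. Hence $\lambda L^2\le C\ell^3/\varepsilon$.

*The class $\mathcal L$.* Write $X=x_0+SX_0$ with $X_0$ isotropic log-concave and $\|S\|_{\rm op}\le1$. Conditioning on $|X_0|^2\le m/\zeta$ costs at most $\zeta$ in total variation and preserves log-concavity. One-dimensional marginals of $X_0$ have bounded fourth moments. The conditioned vector therefore has covariance between $I/2$ and $2I$ and mean of norm at most $1$.

Up to error $\zeta$, then, $X$ has the law of $x_1+S_1X_1$. Here $|x_1|\le m+1$, $S_1S_1^\top\preceq2I$, and $X_1$ belongs to the preceding case. Its smoothed law is that of
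$$x_1+S_1\big(X_1+\sqrt{\varepsilon/2}\,G\big)+N\big(0,\varepsilon(I-S_1S_1^\top/2)\big).$$
By data processing, we may replace $X_1$ by a member of the preceding net at temperature $\varepsilon/2$. Rounding $(x_1,S_1)$ to Euclidean accuracy $\zeta\sqrt\varepsilon$ changes the smoothed law by at most $\zeta$. This adds only $Cm^2\ell$ to the log-cardinality. Doubling the radius lets us choose the net inside $\mathcal L$.

*Selection.* Take $J$ net elements and round the mixture weights. This gives a $C\zeta$-net $\mathcal N$ for $\mathcal C_J$ with $\log|\mathcal N|\le Jm^{O(k)}$. Adding Gaussian noise to the data produces samples of $p=p^\nu_\varepsilon$. With probability at least $9/10$, the minimum-distance estimator [19, Chapter 6] returns $\widehat p\in\mathcal N$ satisfying
$$d_{\rm TV}(\widehat p,p)\le3\min_{q\in\mathcal N}d_{\rm TV}(q,p)+C\sqrt{\log(2|\mathcal N|)/n}.$$
This proves the first claim after adjusting constants.

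Considering the sets $\{\widehat p<e^{-\delta}p\}$ and $\{\widehat p>e^\delta p\}$ separately gives
$$p\big(|\log(\widehat p/p)|>\delta\big)\le\Big(\frac1{1-e^{-\delta}}+\frac1{e^\delta-1}\Big)d_{\rm TV}(\widehat p,p)\le\frac3\delta\,d_{\rm TV}(\widehat p,p).$$
This proves accuracy, and with it the upper bound of Theorem 3.1. ∎

## D Polynomial Approximation of the Energy

Let $\mathcal P_k$ denote the polynomials of degree at most $k$.

**Lemma D.1** (Decay after vanishing moments). *Let $\mu$ be 1-log-concave, and let $f\in L^2(\mu)$ be orthogonal to $\mathcal P_k$. In the notation of Appendix B applied to $\mu$,*
$$N(r):=\mathbb E\,h(r,\theta_r)^2\le\Big(\frac r{1+r}\Big)^{k+1}\|f\|^2.$$

*Proof.* Translate $\mu$ to have mean zero. Polynomials are dense in $L^2(\mu)$, so we may assume that $f$ is a nonzero polynomial orthogonal to $\mathcal P_k$. Then $N>0$. The function $h$ and its derivatives grow polynomially in $\theta$, which justifies the computations below.

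By (1) and its gradient,
$$dh=\langle\nabla h,d\bar B\rangle,\qquad d\nabla h=\nabla^2h\,d\bar B-A\nabla h\,dr.$$
Therefore
$$N'=\mathbb E|\nabla h|^2,\qquad N''=\mathbb E|\nabla^2h|^2-2\,\mathbb E\langle\nabla h,A\nabla h\rangle.$$

The density $\pi_r$ of $\theta_r$ satisfies $-\nabla^2\log\pi_r=I/r-A$. For $\mathsf L=\Delta+\langle\nabla\log\pi_r,\nabla\rangle$, the integrated Bochner identity reads
$$\mathbb E(\mathsf Lh)^2=\mathbb E|\nabla^2h|^2+N'/r-\mathbb E\langle\nabla h,A\nabla h\rangle.$$
Also $N'=-\mathbb E[h\,\mathsf Lh]$, so $(N')^2\le N\,\mathbb E(\mathsf Lh)^2$. Since $A\preceq I/(1+r)$,
$$N''\ge\frac{(N')^2}N-\Big(\frac1r+\frac1{1+r}\Big)N'.$$
Equivalently, $\log N$ is a convex function of $t=\log(r/(1+r))<0$.

Let $Z_f(\theta)=\int fe^{\langle\theta,x\rangle-r|x|^2/2}d\mu$, so that $h=Z_f/Z_1$. Jensen's inequality gives $Z_1\ge e^{-rm/2}$. Hence, as $r\to0$,
$$N(r)=\mathbb E\frac{Z_f(B_r)^2}{Z_1(B_r)}\le e^{rm/2}\iint f(x)f(y)e^{r\langle x,y\rangle}\mu(dx)\mu(dy)=O(r^{k+1}).$$
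The last step uses orthogonality, which removes the Taylor terms through order $k$.

Thus $\log N-(k+1)t$ is convex and bounded above as $t\to-\infty$, so it is nondecreasing. Let $t\to0$ and use $N\le\|f\|^2$. ∎

**Appell polynomials.** Let $\rho$ be strongly log-concave with Poincaré constant at most $\kappa$. Write $\rho_w\propto e^{\langle w,x\rangle}\rho$ and define the symmetric tensors
$$\mathsf A_i(x)=\nabla_w^i\,\frac{d\rho_w}{d\rho}(x)\Big|_{w=0}.$$
Differentiating the generating function shows that, for a symmetric tensor $S$, the mean $\mathbb E_\rho\nabla^j\langle S,\mathsf A_i\rangle$ equals $i!\,S$ if $j=i$ and vanishes otherwise.

If $\mathbb E_\rho\nabla^i\phi=0$ for all $i<j$, then $j$ applications of the Poincaré inequality give $\|\phi\|\le\kappa^{j/2}\|\nabla^j\phi\|$. Applying this to $\langle S,\mathsf A_j\rangle$ and using duality, and then applying it to a Taylor remainder, we obtain
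$$\big|\nabla_w^j\mathbb E_{\rho_w}f\big|_{w=0}=|\mathbb E_\rho f\mathsf A_j|\le j!\,\kappa^{j/2}\|f\|_{L^2(\rho)},\tag{7}$$
$$\Big\|F-\sum_{i<j}\frac1{i!}\langle\mathbb E_\rho\nabla^iF,\mathsf A_i\rangle\Big\|_{L^2(\rho)}\le\kappa^{j/2}\|\nabla^jF\|_{L^2(\rho)}.\tag{8}$$

**Lemma D.2** (Dimension-free approximation). *Let $\mu$ be 1-log-concave and $\Lambda\ge1$. Suppose $F$ is smooth and $\|\nabla^iF\|_{L^2(\mu)}\le R\,i!\,\Lambda^i$ for all $i\ge0$. If $j\ge1$ and $k\ge34\Lambda^2j^3$, then*
$$\operatorname{dist}_{L^2(\mu)}(F,\mathcal P_k)\le3R\,2^{-j}.$$

*Proof.* Take $f\perp\mathcal P_k$ of unit norm, with $h$ and $N$ as in Lemma D.1. We have $h(r,\theta)=\mathbb E[h(2r,\theta_{2r})\mid\theta_r=\theta]$.

Given $\theta_r=\theta$, the law of $\theta_{2r}/(2r)$ is its log-concave marginal multiplied by $e^{2\langle\theta,x\rangle-r|x|^2}$ and normalized. Its Poincaré constant is at most $1/(2r)$. So (7) gives
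$$\|\nabla^ih(r,\theta_r)\|\le i!\,(2/r)^{i/2}\sqrt{N(2r)}.$$

Apply (8) to $\rho=\mu_{r,\theta_r}$, for which $\kappa\le1/r$ and $\mathbb E_\rho f\mathsf A_i=\nabla^ih(r,\theta_r)$. Pair with $f$ and average over $\theta_r$. By Cauchy–Schwarz,
$$|\langle f,F\rangle|\le R\sqrt{N(2r)}\sum_{i<j}i!\big(\Lambda\sqrt{2/r}\big)^i+R\,j!\,(\Lambda/\sqrt r)^j.$$
Choose $r=8\Lambda^2j^2$. The sum is at most $2$, and the last term is at most $R2^{-j}$. Lemma D.1 gives $N(2r)\le e^{-2j}$. Taking the supremum over $f$ proves the claim. ∎

**Proof of Theorem 3.4.** Let $p=p^\nu_\varepsilon$ and $F=\log p-\mathbb E_p\log p$. All norms below are in $L^2(p)$.

*Derivatives.* The gradient $\nabla F(y)$ is the mean of $Q^\nu_{\varepsilon,y}$, minus $y$, divided by $\varepsilon$. This kernel has Poincaré constant at most $\varepsilon$. Applying (7) to its centered coordinate functions gives, for $i\ge3$,
$$|\nabla^iF|\le\sqrt m\,(i-1)!\,\varepsilon^{-i/2}.$$
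The same bound holds for $i=2$, because $-I/\varepsilon\preceq\nabla^2F\preceq0$. Finally, $\|\nabla F\|^2\le m/\varepsilon$ and $\|F\|^2\le2m/\varepsilon$.

*Approximation.* Dividing coordinates by $\sqrt2$ makes $p$ 1-log-concave. Lemma D.2 applies with $\Lambda^2=2/\varepsilon$ and $R^2=2m/\varepsilon$. It gives polynomials $P_j$ of degree at most $\lceil68j^3/\varepsilon\rceil$ with $\|F-P_j\|\le3R2^{-j}$.

Every $P\in\mathcal P_k$ satisfies $\|\nabla P\|^2\le(k/\varepsilon)\|P\|^2$. To see this, condition on $X$ and expand $P(X+\sqrt\varepsilon G)$ in Hermite polynomials of $G$. Summing this estimate over the differences $P_{i+1}-P_i$, $i\ge j$, yields
$$\|\nabla F-\nabla P_j\|\le CR\,\varepsilon^{-1}j^{3/2}2^{-j}.$$
For $j=\lceil C\ell\rceil$ this is at most $\delta^2/4$.

*Regression.* Algorithm 1 regresses $-G/\sqrt\varepsilon$ on the space $\{\nabla P(V):P\in\mathcal P_k\}$ and returns $\widehat E=-\varepsilon\widehat P$. The regression function is $\nabla F$. Choose an orthonormal basis $\phi_1,\dots,\phi_q$ of this space, where $q\le(m+1)^k$.

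Under a log-concave law, a polynomial of degree $d$ satisfies $\|P\|_2\le C^d\|P\|_1$ [20]. Applied to $|\phi_i|^2$, this gives $\mathbb E|\phi_i|^4\le C^k$. The empirical Gram matrix $\widehat\Gamma$ and response correlations $\widehat\xi$ therefore satisfy
$$\mathbb E|\widehat\Gamma-I|^2\le\frac{q^2C^k}n,\qquad\mathbb E|\widehat\xi-\xi|^2\le\frac{qC^km}{\varepsilon n}.$$
Here $\xi$ is the coefficient vector of the projection of $\nabla F$, and $|\xi|^2\le m/\varepsilon$.

With $n=m^{Ck}$, Markov's inequality gives $|\widehat\Gamma^{-1}\widehat\xi-\xi|\le\delta^2/4$ with probability at least $9/10$. Then $\|\nabla(\widehat P-F)\|\le\delta^2/2$, and the Poincaré inequality gives $\operatorname{Var}_p(\widehat P-F)\le\delta^3$. Chebyshev's inequality proves accuracy up to a constant. Solving the least-squares problem takes $m^{O(k)}$ operations. ∎

## E Lower Bounds on Sample Complexity

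**Proof of the lower bound in Theorem 3.1.** We construct $\frac12$-log-concave laws and use temperature and proposal variance $2\varepsilon$. Dividing coordinates by $\sqrt2$ then gives members of $\mathcal S$ and the required parameters, without changing likelihood ratios. Set
$$d=\lfloor\sqrt m\rfloor,\qquad k=\Big\lfloor\frac{\log d}{8\varepsilon}\Big\rfloor,\qquad\rho=(1+2\varepsilon)^{-1/2},\qquad\alpha=d^{-1/2}\rho^{-k}.$$
For large $m$, we have $2\le k\le d^{1/40}$ and $\alpha\le d^{-3/8}$. All asymptotic estimates below are uniform in $\varepsilon$ and in the chosen signs.

*Polynomials with small curvature.* Let $q=\binom dk$. For $\omega\in\{\pm1\}^q$, define
$$f_\omega(x)=q^{-1/2}\sum_{|S|=k}\omega_S\prod_{i\in S}x_i,\qquad x\in\mathbb R^d.$$
This is a degree-$k$ Hermite polynomial of unit norm.

Let $\Omega$ be the centered ball of radius $\varrho=\sqrt{d(1+1/k)}$. For $x\in\Omega$, Maclaurin's inequality bounds the sum of the squared coefficients of the signs by $(|x|^2/d)^k\le e$. Take a $\varrho/(2k)$-net of $\Omega$ with at most $(5k)^d$ points. By Hoeffding's inequality, at least half of all $\omega$ satisfy $|f_\omega|\le C\sqrt{d\log(5k)}$ on this net.

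By Banach's theorem, a homogeneous polynomial on Euclidean space has the same norm as its symmetric multilinear form. On $\Omega$, therefore,
$$|\nabla f_\omega|\le\frac k\varrho\sup_\Omega|f_\omega|,\qquad\|\nabla^2f_\omega\|_{\rm op}\le\frac{k^2}{\varrho^2}\sup_\Omega|f_\omega|.$$
The first bound shows that the supremum is at most twice the maximum on the net. For the good signs, it follows that $|\nabla f_\omega|\le Ck^2$ and $\|\nabla^2f_\omega\|_{\rm op}\le1$ on $\Omega$.

A Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of all signs. Greedy selection gives a set $\mathcal W$ of at least $e^{q/8}/2$ good signs with $\langle f_\omega,f_{\omega'}\rangle\le1/2$ for distinct members.

*The distributions.* Let $w_\omega\propto\mathbf 1_\Omega e^{\alpha f_\omega}$ be a probability density relative to $\gamma_d$. Let $\nu_\omega$ consist of $d$ independent blocks with this density, followed by $m-d^2$ standard Gaussian coordinates. It is $\frac12$-log-concave and has fourth moment $O(m^2)$.

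We have $\gamma_d(\Omega^c)\le e^{-d/(8k^2)}$, and hypercontractivity gives $\|f_\omega\|_8\le7^{k/2}$. Thus $\|(1+|f_\omega|)\mathbf 1_{\Omega^c}\|_4$ is smaller than every inverse power of $d$.

Under $\gamma_d$ conditioned on $\Omega$, the function $f_\omega$ has mean $o(1)$ and is sub-Gaussian with parameter $Ck^2$. Using $|e^t-1-t|\le t^2e^{|t|}$ and normalizing, we obtain
$$\|f_\omega\|_4\le Ck^2,\qquad\|w_\omega-1-\alpha f_\omega\|_2\le C\alpha^2k^4=o(d^{-1/2}).\tag{9}$$

*Separation of the energies.* After smoothing and standardizing, the likelihood ratio of one block is the Ornstein–Uhlenbeck transform of $w_\omega$ with correlation $\rho$. This transform contracts $L^2$ and multiplies $f_\omega$ by $\rho^k$. By (9), the ratio equals
$$1+d^{-1/2}f_\omega+\text{a mean-zero term of }L^2\text{ norm }o(d^{-1/2}).$$

Let $\Lambda_\omega$ be the log-likelihood ratio of all $d$ smoothed blocks relative to the smoothed Gaussian. Under the latter law the standardized blocks $G_1,\dots,G_d$ are independent standard Gaussians. Since $\|f_\omega\|_4^4=o(d)$, the deviations of the block ratios from $1$ have maximum $o_P(1)$ and sum of squares $1+o_P(1)$. Expanding the logarithm gives
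$$\Lambda_\omega=d^{-1/2}\sum_{i=1}^df_\omega(G_i)-\tfrac12+o_P(1).$$

By Lyapunov's central limit theorem, $\Lambda_\omega$ is asymptotically $N(-\frac12,1)$. For distinct signs in $\mathcal W$, the difference $\Lambda_\omega-\Lambda_{\omega'}$ is asymptotically centered normal with variance at least $1$. For large $m$, the event
$$\min(\Lambda_\omega,\Lambda_{\omega'})\ge-4,\qquad|\Lambda_\omega-\Lambda_{\omega'}|>1$$
therefore has Gaussian probability at least $0.3$.

At each point of this event, any proposed energy violates the accuracy tolerance for at least one of the two laws. A function that is $\delta$-accurate for both would force $0.3\le2e^4\delta$. This is false for $\delta\le1/400$, so an accurate estimate identifies $\omega$.

*Information.* By (9), $\mathrm{KL}(\nu_\omega\|\gamma)\le d\,\|w_\omega-1\|_2^2\le2d^{1/4}$. Fano's inequality gives
$$n\ge\frac{cq}{d^{1/4}}\ge\frac{c(d/k)^k}{d^{1/4}}\ge m^{c\log m/\varepsilon}.\qquad∎$$

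**Proof of Proposition 3.5(a).** Let $\nu_0=N(0,I/2)$ and $\Delta=|s-\varepsilon|$. Draw $V\sim p^{\nu_0}_s$ and then $U\sim Q^{\nu_0}_{\varepsilon,V}$. A Gaussian computation gives
$$U\sim N(0,tI),\qquad t=\frac12+\frac{s-\varepsilon}{(1+2\varepsilon)^2}.$$
Thus $|t-\frac12|\ge\Delta/9$ and $t\le3/2$. Let $\bar t$ be the midpoint of $t$ and $\frac12$. Using the sign of $s-\varepsilon$, define
$$\psi(x)=\tfrac12\big(\pm(|x|^2-m\bar t\,)\big)_+,\qquad\nu_1\propto e^{-\psi}\nu_0.$$
The potential $|x|^2+\psi$ is a maximum of two 1-strongly convex functions. Chi-square concentration gives
$$d_{\rm TV}(\nu_0,\nu_1)\le\nu_0(\psi>0)\le e^{-cm\Delta^2},\qquad\mathbb Ee^{-\psi(U)}\le2e^{-cm\Delta^2}.$$
In particular, both laws belong to $\mathcal S$. By Markov's inequality, with probability at least $0.9$,
$$\frac{K^{\nu_1}_\varepsilon(V)}{K^{\nu_0}_\varepsilon(V)}=\frac{\mathbb E[e^{-\psi(U)}\mid V]}{\int e^{-\psi}d\nu_0}\le e^{-1}.$$
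The two proposal laws are within $e^{-cm\Delta^2}$ in total variation, so no function is $\frac14$-accurate for both. A successful estimator therefore distinguishes $\nu_0$ from $\nu_1$. This requires $n\,d_{\rm TV}(\nu_0,\nu_1)\ge0.8$. ∎

**Proof of Proposition 3.5(b).** Write $p=N(0,(1+\varepsilon)I)$ and $\widehat p=p^{\widehat\nu}_\varepsilon$. Let $\Omega$ be the union of the balls of radius $\sqrt{3\varepsilon m/2}$ around the atoms. Then $\widehat p(\Omega^c)\le e^{-cm}$.

Among balls of a given radius, the centered one has the largest $p$-measure. Hence $p(\Omega)\le N\Pr(\chi_m^2\le3m/4)\le Ne^{-cm}$. Accuracy now implies
$$\tfrac34\le p(\widehat p\ge p/2)\le p(\Omega)+2\widehat p(\Omega^c)\le(N+2)e^{-cm}.\qquad∎$$
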